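# A short convergence proof for nested iterations on mildly nonlinear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Casulli and Zanolli introduced two nested Newton-type methods for the system $\mathbf V(\boldsymbol\eta)+T\boldsymbol\eta=\mathbf b$. Here $\mathbf V$ is diagonal, and its slopes are non-negative, of bounded variation, non-decreasing near $-\infty$ and non-increasing near $+\infty$. Matrix $T$ is either Stieltjes or a singular analogue, in which case $\mathbf b$ must satisfy a compatibility condition. Their theorems state that, in exact arithmetic and with each inner cycle carried to its limit, both methods are well defined, monotone and convergent. This paper gives a short proof under the same hypotheses. The initial guesses can be replaced by a lower and an upper solution without altering any computed iterate. One induction then covers singular and nonsingular $T$, with no further boundedness argument. The second method is reduced to the first by a reflection.

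*Keywords:* Mildly nonlinear systems; Nested iterations; Lower and upper solutions; Stieltjes matrices

## 1. Introduction

This paper concerns the mildly nonlinear system

$$\mathbf V(\boldsymbol\eta)+T\boldsymbol\eta=\mathbf b,\qquad \boldsymbol\eta\in\mathbb R^N, \tag{1}$$

under the following hypotheses of Casulli and Zanolli [1]. Inequalities are componentwise, and $\gneqq$ means "$\ge$ and not equal".

- The components of $\mathbf V$ are finite integrals $V_i(\eta_i)=\int_{-\infty}^{\eta_i}a_i(t)\,dt$, where:

  **A1:** $a_i$ is non-negative and has bounded variation on $\mathbb R$;

  **A2:** $a_i$ is non-decreasing on some half-line $(-\infty,\ell_i]$ and non-increasing on some half-line $[u_i,+\infty)$.

- Matrix $T$ is symmetric, positive semidefinite, and of one of two types:

  **T1:** $T$ is Stieltjes, i.e., positive definite with non-positive off-diagonal entries;

  **T2:** $T$ is irreducible, its null space is spanned by a vector $\mathbf v>\mathbf 0$, and $T+D$ is Stieltjes for every diagonal $D\gneqq O$.

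- In case **T2**, with $V_i^{\rm Max}=\int_{\mathbb R}a_i(t)\,dt\le+\infty$, the right-hand side satisfies

$$0<\mathbf v^\top\mathbf b<\mathbf v^\top\mathbf V^{\rm Max}. \tag{2}$$

The simplest examples are piecewise linear. Brugnano and Casulli solved the case $\mathbf V(\boldsymbol\eta)=\max(\mathbf 0,\boldsymbol\eta)$ by a Newton-type iteration [2], and the case $\mathbf V(\boldsymbol\eta)=\max[\mathbf 0,\min(\mathbf 1,\boldsymbol\eta)]$ by nested iterations [3]. Related systems arising from obstacle problems are treated in Ref. [4], and a nested method for Richards' equation in Ref. [5]. These schemes resemble policy iteration for max–min problems [6]. There one assumes that every linearization has a non-negative inverse, which can fail for (1).

The general convergence result consists of Theorems 1 and 2 of Ref. [1]. Their proof uses five lemmas and two double inductions, one for each type of $T$. It also needs four separate boundedness arguments, namely for the first inner cycle and for the outer sequence in each case. The proofs for the dual method (Theorems 3 and 4 there) are omitted as analogous.

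Here all four theorems are obtained from two short lemmas and one induction over the outer cycles. The iterates do not depend on which admissible initial guesses are used. One may therefore suppose that the outer iteration starts at a lower solution, and that every inner cycle starts at one fixed upper solution. The first cycle is then like all the others, and monotonicity alone keeps the iterates between these two vectors.

Apart from this reduction and the reflection used for the dual method, the ingredients are known. The sign computations in Lemma 2 are those of the monotone Newton theorem of Baluev [7] (see also [8, §13.3]), and they appear in Lemmas 1–4 of Ref. [1]. Multiplication by $\mathbf v^\top$ is used to exclude singular matrices in Refs. [1,4]. Condition (2) is of Landesman–Lazer type [9], and Lemma 1 is a matrix version of a standard construction of lower and upper solutions under such a condition (cf. [10]). Only two facts are used without proof: the Jordan decomposition of a function of bounded variation, and the non-negativity of the inverse of a Stieltjes matrix [11, §2.5].

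Lower and upper solutions are constructed in Section 2. Section 3 recalls the nested method, and Section 4 proves its convergence. The dual method is treated in Section 5, and Section 6 gives an example.

## 2. System analysis

Let $q_i(t)$ be the negative variation of $a_i$ on $(-\infty,t]$, and let $p_i=a_i+q_i$. Both functions are non-decreasing (the Jordan decomposition). By **A2**, $q_i$ vanishes on $(-\infty,\ell_i]$ and $p_i$ is constant on $[u_i,+\infty)$. Moreover, $\mathbf V(\mathbf c)$ tends to $\mathbf 0$ or to $\mathbf V^{\rm Max}$ when all components of $\mathbf c$ tend to $-\infty$ or to $+\infty$, respectively. The hypotheses of Section 1 therefore imply the following two properties.

**H1:** $\mathbf V=\mathbf V_1-\mathbf V_2$, where the $i$th components of $\mathbf V_1$ and $\mathbf V_2$ are indefinite integrals, in the $i$th variable, of non-decreasing functions $p_i$ and $q_i$. The matrices $P(\mathbf x)=\operatorname{diag}(p_i(x_i))$ and $Q(\mathbf x)=\operatorname{diag}(q_i(x_i))$ satisfy

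$$O=Q(\boldsymbol\ell)\le Q(\mathbf x)\le P(\mathbf x)\le P(\mathbf u)\qquad\text{for all }\mathbf x\in\mathbb R^N. \tag{3}$$

**H2:** Either $T$ is **T1**, or $T$ is **T2** and $\mathbf v^\top[\mathbf V(\mathbf c)-\mathbf b]$ takes both positive and negative values as $\mathbf c$ ranges over $\mathbb R^N$.

From now on only **H1** and **H2** are assumed, so every splitting allowed in Ref. [1] is covered. Note that $\mathbf V_1$ and $\mathbf V_2$ are continuous and that $\mathbf V$ is non-decreasing. The residual of (1) is denoted by

$$\mathbf F(\mathbf x)=\mathbf V(\mathbf x)+T\mathbf x-\mathbf b .$$

**Lemma 1.** *For every $\mathbf k\in\mathbb R^N$ there exist $\mathbf s\le\mathbf k$ and $\mathbf w\ge\mathbf k$ such that $\mathbf F(\mathbf s)<\mathbf 0<\mathbf F(\mathbf w)$.*

**Proof.** In case **T1** set $\mathbf v=T^{-1}\mathbf 1$, which is positive because $T^{-1}\ge O$ has no zero row. In both cases, then, $\mathbf v>\mathbf 0$ and $T\mathbf v\ge\mathbf 0$.

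There exist $\mathbf c$ and $\mathbf x$ with $\mathbf V(\mathbf c)+T\mathbf x-\mathbf b>\mathbf 0$. In case **T1** this holds because $T$ is onto. In case **T2** choose $\mathbf c$ with $\mathbf v^\top[\mathbf V(\mathbf c)-\mathbf b]>0$. The range of $T$ is $\mathbf v^\perp$, so $\mathbf V(\mathbf c)-\mathbf b=\delta\mathbf v-T\mathbf x$ for some $\mathbf x$ and some $\delta>0$.

For large $t>0$ the vector $\mathbf w=\mathbf x+t\mathbf v$ exceeds both $\mathbf k$ and $\mathbf c$, and then $\mathbf F(\mathbf w)\ge\mathbf V(\mathbf c)+T\mathbf x-\mathbf b>\mathbf 0$. To obtain $\mathbf s$, choose $\mathbf c$ and $\mathbf x$ in the same way with $\mathbf V(\mathbf c)+T\mathbf x-\mathbf b<\mathbf 0$, and take $\mathbf s=\mathbf x-t\mathbf v$. □

## 3. Nested iterations

Replacing $\mathbf V_1$ by its tangent at $\mathbf y$, and $\mathbf V_2$ by its tangent at $\mathbf z$, turns (1) into a linear system for $\mathbf x$:

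$$[\mathbf V_1(\mathbf y)+P(\mathbf y)(\mathbf x-\mathbf y)]-[\mathbf V_2(\mathbf z)+Q(\mathbf z)(\mathbf x-\mathbf z)]+T\mathbf x=\mathbf b. \tag{4}$$

The first method of Ref. [1] updates $\mathbf y$ in the inner iterations and $\mathbf z$ in the outer ones. As in the convergence theorems of that paper, arithmetic is exact and the tolerance is zero.

> **Algorithm 1.** Choose $\boldsymbol\eta^0\le\boldsymbol\ell$. For $n=1,2,\dots$:
>
> 1. Choose $\boldsymbol\eta^{n,0}\ge\mathbf u$.
> 2. For $m=1,2,\dots$, let $\boldsymbol\eta^{n,m}$ solve (4) with $\mathbf y=\boldsymbol\eta^{n,m-1}$ and $\mathbf z=\boldsymbol\eta^{n-1}$.
> 3. Set $\boldsymbol\eta^n=\lim_{m\to\infty}\boldsymbol\eta^{n,m}$, and stop if $\mathbf F(\boldsymbol\eta^n)=\mathbf 0$.

The inner residual and the matrix of (4) are

$$\mathbf G_{\mathbf z}(\mathbf x)=\mathbf V_1(\mathbf x)-\mathbf V_2(\mathbf z)-Q(\mathbf z)(\mathbf x-\mathbf z)+T\mathbf x-\mathbf b,\qquad J_{\mathbf z}(\mathbf y)=T+P(\mathbf y)-Q(\mathbf z).$$

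With its solution denoted by $\mathbf y^+$, system (4) becomes the Newton step

$$J_{\mathbf z}(\mathbf y)(\mathbf y-\mathbf y^+)=\mathbf G_{\mathbf z}(\mathbf y). \tag{5}$$

Every non-decreasing function $f$ satisfies $\int_y^x f(t)\,dt\ge f(y)(x-y)$ for all real $x,y$. Thus $\mathbf V_2$ and $\mathbf V_1$ lie above their tangents, and for all $\mathbf x,\mathbf y,\mathbf z$ one has

$$\mathbf G_{\mathbf z}(\mathbf x)\ge\mathbf F(\mathbf x),\qquad \mathbf G_{\mathbf z}(\mathbf z)=\mathbf F(\mathbf z), \tag{6}$$

$$J_{\mathbf z}(\mathbf y)(\mathbf y-\mathbf x)\ge\mathbf G_{\mathbf z}(\mathbf y)-\mathbf G_{\mathbf z}(\mathbf x). \tag{7}$$

## 4. Convergence

A single Newton step is examined first. It leaves invariant the set

$$U_{\mathbf z}=\{\mathbf y:\ \mathbf y\ge\mathbf z,\ \mathbf G_{\mathbf z}(\mathbf y)\ge\mathbf 0\}.$$

**Lemma 2.** *Let $\mathbf F(\mathbf z)\lneqq\mathbf 0$, and write $J=J_{\mathbf z}(\mathbf y)$.*

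*(a) If $\mathbf y\in U_{\mathbf z}$, then $J$ is Stieltjes and $\mathbf y^+\le\mathbf y$.*

*(b) If $J$ is Stieltjes, then $\mathbf y^+\in U_{\mathbf z}$.*

**Proof.** Taking $\mathbf x=\mathbf z$ in (7) gives

$$J(\mathbf y-\mathbf z)\ge\mathbf G_{\mathbf z}(\mathbf y)-\mathbf F(\mathbf z). \tag{8}$$

(a) Since $\mathbf y\ge\mathbf z$, the diagonal matrix $J-T=P(\mathbf y)-Q(\mathbf z)$ is non-negative. In case **T2** it is also nonzero, because (8) gives $\mathbf v^\top J(\mathbf y-\mathbf z)>0$ whereas $\mathbf v^\top T=\mathbf 0^\top$. Hence $J$ is Stieltjes, and $\mathbf y-\mathbf y^+=J^{-1}\mathbf G_{\mathbf z}(\mathbf y)\ge\mathbf 0$.

(b) Subtracting (5) from (8) gives $J(\mathbf y^+-\mathbf z)\ge-\mathbf F(\mathbf z)\ge\mathbf 0$, so $\mathbf y^+\ge\mathbf z$. Subtracting (5) from (7) with $\mathbf x=\mathbf y^+$ gives $\mathbf G_{\mathbf z}(\mathbf y^+)\ge\mathbf 0$. □

The next result contains Theorems 1 and 2 of Ref. [1].

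**Theorem 1.** *Assume **H1** and **H2**, which hold under the hypotheses of Section 1. Then Algorithm 1 is well defined: all its matrices $T+P(\boldsymbol\eta^{n,m-1})-Q(\boldsymbol\eta^{n-1})$ are Stieltjes, and every inner cycle converges. For $n,m\ge1$, the iterates that it generates satisfy*

$$\boldsymbol\eta^{n,m+1}\le\boldsymbol\eta^{n,m},\qquad \boldsymbol\eta^n\le\boldsymbol\eta^{n+1}\le\boldsymbol\eta^{n+1,m}. \tag{9}$$

*The outer iterates either stop at a solution of (1) or converge to one. In case **T1** the solution is unique.*

**Proof.** By Lemma 1, choose $\mathbf s\le\boldsymbol\ell$ and then $\mathbf w\ge\max(\mathbf u,\mathbf s)$ with $\mathbf F(\mathbf s)<\mathbf 0<\mathbf F(\mathbf w)$. By (3) and monotonicity, $P(\mathbf y)=P(\mathbf u)$ for $\mathbf y\ge\mathbf u$, and $Q(\mathbf z)=O$ for $\mathbf z\le\boldsymbol\ell$. Thus the first bracket in (4) is the same for all $\mathbf y\ge\mathbf u$, and the second is the same for all $\mathbf z\le\boldsymbol\ell$. Without changing any linear system of the algorithm, or any vector in (9), one may therefore take

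$$\boldsymbol\eta^0=\mathbf s,\qquad \boldsymbol\eta^{n,0}=\mathbf w\quad\text{for all }n.$$

Suppose that $\mathbf z=\boldsymbol\eta^{n-1}$ satisfies

$$\mathbf z\le\mathbf w,\qquad \mathbf F(\mathbf z)\lneqq\mathbf 0, \tag{10}$$

as it does for $n=1$. By (6), $\mathbf w\in U_{\mathbf z}$. Repeated use of Lemma 2 shows that the matrices of the $n$th cycle are Stieltjes, and that its iterates decrease from $\mathbf w$ and stay in $U_{\mathbf z}$. Hence they have a limit $\boldsymbol\eta^n$, and

$$\boldsymbol\eta^{n-1}\le\boldsymbol\eta^n\le\dots\le\boldsymbol\eta^{n,2}\le\boldsymbol\eta^{n,1}\le\mathbf w. \tag{11}$$

Since $P$ is bounded and $\mathbf G_{\mathbf z}$ is continuous, letting $m\to\infty$ in (5) gives $\mathbf G_{\mathbf z}(\boldsymbol\eta^n)=\mathbf 0$. By (6), $\mathbf F(\boldsymbol\eta^n)\le\mathbf 0$. So either the algorithm stops at a solution, or $\boldsymbol\eta^n$ satisfies (10). This completes the induction and proves (9).

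If the algorithm never stops, then by (11) the outer iterates increase to some $\bar{\boldsymbol\eta}\le\mathbf w$. Since $Q$ is bounded, $Q(\boldsymbol\eta^{n-1})(\boldsymbol\eta^n-\boldsymbol\eta^{n-1})\to\mathbf 0$. Letting $n\to\infty$ in $\mathbf G_{\boldsymbol\eta^{n-1}}(\boldsymbol\eta^n)=\mathbf 0$ therefore gives $\mathbf F(\bar{\boldsymbol\eta})=\mathbf 0$.

Finally, any two solutions satisfy $(\mathbf x-\mathbf y)^\top T(\mathbf x-\mathbf y)=-(\mathbf x-\mathbf y)^\top[\mathbf V(\mathbf x)-\mathbf V(\mathbf y)]\le0$. In case **T1** this forces $\mathbf x=\mathbf y$. □

**Remark 1.** The stopping test serves only to ensure $\mathbf F(\mathbf z)\ne\mathbf 0$, which Lemma 2 uses only in case **T2**. In case **T1** the test may be removed, and the conclusions then hold for every $n$.

The same inequalities identify the limit. They also justify the relaxed initial guesses mentioned after Theorems 1 and 2 of Ref. [1].

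**Corollary 1.** *Assume **H1** and **H2**.*

*(a) Algorithm 1 yields the componentwise least solution of (1).*

*(b) If $T$ is **T1**, or if $P(\boldsymbol\eta^{n-1})\ne Q(\boldsymbol\eta^{n-1})$, then the $n$th cycle may start from any $\boldsymbol\eta^{n,0}\ge\boldsymbol\eta^{n-1}$. Theorem 1 still holds, with the same outer iterates.*

**Proof.** Let $\mathbf z=\boldsymbol\eta^{n-1}$ for $n>1$, and $\mathbf z=\mathbf s$ for $n=1$. If $\mathbf G_{\mathbf z}(\mathbf x)=\mathbf 0$ and $\mathbf y\in U_{\mathbf z}$, then (7) and Lemma 2(a) give $\mathbf x\le\mathbf y$. Hence $\boldsymbol\eta^n$ is the least element of $U_{\mathbf z}$ and the only zero of $\mathbf G_{\mathbf z}$ in that set.

(a) Given a solution $\mathbf y$, choose $\mathbf s\le\min(\boldsymbol\ell,\mathbf y)$. Whenever $\mathbf z\le\mathbf y$, (6) gives $\mathbf y\in U_{\mathbf z}$, so $\boldsymbol\eta^n\le\mathbf y$. By induction this holds for all $n\ge1$.

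(b) The first matrix of the cycle is $T+D$ with $D\ge P(\boldsymbol\eta^{n-1})-Q(\boldsymbol\eta^{n-1})\ge O$, so it is Stieltjes under either assumption. By Lemma 2(b), $\boldsymbol\eta^{n,1}\in U_{\mathbf z}$. From there the iterates decrease, as before, to a zero of $\mathbf G_{\mathbf z}$ in $U_{\mathbf z}$, which must be $\boldsymbol\eta^n$. □

## 5. The dual algorithm

The second method of Ref. [1] exchanges the roles of the two tangents in (4).

> **Algorithm 2.** Choose $\tilde{\boldsymbol\eta}^0\ge\mathbf u$. For $n=1,2,\dots$:
>
> 1. Choose $\tilde{\boldsymbol\eta}^{n,0}\le\boldsymbol\ell$.
> 2. For $m=1,2,\dots$, let $\tilde{\boldsymbol\eta}^{n,m}$ solve (4) with $\mathbf y=\tilde{\boldsymbol\eta}^{n-1}$ and $\mathbf z=\tilde{\boldsymbol\eta}^{n,m-1}$.
> 3. Set $\tilde{\boldsymbol\eta}^n=\lim_{m\to\infty}\tilde{\boldsymbol\eta}^{n,m}$, and stop if $\mathbf F(\tilde{\boldsymbol\eta}^n)=\mathbf 0$.

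The following result contains Theorems 3 and 4 of Ref. [1].

**Theorem 2.** *Assume **H1** and **H2**. Then Algorithm 2 is well defined, and all its matrices $T+P(\tilde{\boldsymbol\eta}^{n-1})-Q(\tilde{\boldsymbol\eta}^{n,m-1})$ are Stieltjes. Its iterates satisfy (9) with the inequalities reversed. The outer iterates stop at, or converge to, the greatest solution of (1).*

**Proof.** Let $M=P(\mathbf u)$. Keep $T$, and define

$$\hat{\mathbf V}_1(\mathbf x)=M\mathbf x+\mathbf V_2(-\mathbf x),\quad \hat{\mathbf V}_2(\mathbf x)=M\mathbf x+\mathbf V_1(-\mathbf x),\quad \hat{\mathbf b}=-\mathbf b,\quad \hat{\boldsymbol\ell}=-\mathbf u,\quad \hat{\mathbf u}=-\boldsymbol\ell .$$

The slopes $\hat P(\mathbf x)=M-Q(-\mathbf x)$ and $\hat Q(\mathbf x)=M-P(-\mathbf x)$ are non-decreasing and satisfy (3), so the new data satisfy **H1**. Since $\hat{\mathbf V}(\mathbf x)=-\mathbf V(-\mathbf x)$, they also satisfy **H2**, and the solutions of the new system are the negatives of those of (1).

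Write (4) for the new data, with $(-\mathbf x,-\mathbf z,-\mathbf y)$ in place of $(\mathbf x,\mathbf y,\mathbf z)$. The terms in $M$ cancel, leaving the original equation (4) multiplied by $-1$. The matrix is unchanged, since $\hat P(-\mathbf z)-\hat Q(-\mathbf y)=P(\mathbf y)-Q(\mathbf z)$. Thus $-\tilde{\boldsymbol\eta}^{n}$ and $-\tilde{\boldsymbol\eta}^{n,m}$ are the iterates of Algorithm 1 for the new data, and Theorem 1 and Corollary 1(a) apply. □

**Remark 2.** By the same reflection, Corollary 1(b) allows any $\tilde{\boldsymbol\eta}^{n,0}\le\tilde{\boldsymbol\eta}^{n-1}$ when $T$ is **T1** or $P(\tilde{\boldsymbol\eta}^{n-1})\ne Q(\tilde{\boldsymbol\eta}^{n-1})$. The corresponding comment in Ref. [1] has the opposite inequality, apparently through a misprint. The choice $\tilde{\boldsymbol\eta}^{n,0}=\tilde{\boldsymbol\eta}^{n-1}$ recommended there is covered.

## 6. A layered aquifer with two cells

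Consider two connected cells that store no water between the heights 1 and 2. With $\chi$ denoting an indicator function, take, for $i=1,2$,

$$T=\begin{pmatrix}1&-1\\-1&1\end{pmatrix},\qquad b_i=1,\qquad p_i=\chi_{[0,\infty)}+\chi_{(2,\infty)},\qquad q_i=\chi_{[1,\infty)},\qquad \ell_i=0,\quad u_i=3.$$

Matrix $T$ is **T2**, condition (2) holds, and $t\mathbf 1$ solves (1) for every $t\in[1,2]$.

The first cycle of Algorithm 1 gives $\boldsymbol\eta^{1,1}=\frac32\mathbf 1$ and $\boldsymbol\eta^{1,2}=\boldsymbol\eta^1=\mathbf 1$, the least solution. Algorithm 2 gives $\tilde{\boldsymbol\eta}^{1,1}=\frac32\mathbf 1$ and $\tilde{\boldsymbol\eta}^{1,2}=\tilde{\boldsymbol\eta}^1=2\cdot\mathbf 1$, the greatest solution.

If Algorithm 1 were continued past its stopping test, it would give $\boldsymbol\eta^{2,1}=2\cdot\mathbf 1$, and the matrix $T+P(\boldsymbol\eta^{2,1})-Q(\boldsymbol\eta^1)=T$ would be singular. So in case **T2** the Stieltjes property can be asserted, here as in Ref. [1], only for the matrices met before termination.

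## 7. Conclusions

The convergence theorems of Casulli and Zanolli for the exact nested iterations have been reproved under their original hypotheses. Once the initial guesses are moved to a lower and an upper solution, the single chain (11) provides both monotonicity and boundedness. The compatibility condition is used only to construct these two vectors, which never have to be computed. The argument also shows that the first method selects the least solution and the dual method the greatest.
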